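\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\hfill\rule{5pt}{5pt}\par\medskip}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\intP}{\mathrm{int}(P)}

\begin{document}
\title{A Row Sum Proof of Two Convexity Theorems for Essentially Nonnegative Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Zhang, Qi and Luo showed that the dominant eigenvalue of an essentially nonnegative tensor is convex in the diagonal entries, and that the spectral radius of an irreducible nonnegative tensor is log convex in a parameter when each entry is log convex or identically zero. For irreducible tensors they also found the cases of equality. In this paper, all of these statements are obtained by summing the rows of one entrywise inequality. The proof starts from the definition of an eigenvalue and includes the existence of the dominant eigenvalue. Its only tools are compactness and the inequality between the weighted geometric and arithmetic means of two numbers.
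\vspace{2mm}

{\bf Key words.} Essentially nonnegative tensor, dominant eigenvalue, spectral radius, convexity, log convexity, row sum.

{\bf AMS subject classifications.} 15A18, 15A42, 15A69

\section{Introduction}

A real tensor of order $m$ and dimension $n$ is an array $\cA=(A_{i_1\cdots i_m})$ of real numbers with indices in $\{1,\ldots,n\}$. Square matrices are the case $m=2$. Throughout, $m,n\ge2$ are fixed. For $J=(i_2,\ldots,i_m)$ we write $A_{iJ}=A_{ii_2\cdots i_m}$ and $x_J=x_{i_2}\cdots x_{i_m}$. The following notion of eigenvalue goes back to Qi \cite{qi} and Lim \cite{lim}.

\begin{Definition}
A complex number $\mu$ is an eigenvalue of $\cA$, with eigenvector $x\in\mathbb{C}^n\setminus\{0\}$, if $\cA x^{m-1}=\mu x^{[m-1]}$, where
\[
(\cA x^{m-1})_i=\sum_J A_{iJ}x_J,\qquad (x^{[m-1]})_i=x_i^{m-1}.
\]
\end{Definition}

Much of Perron--Frobenius theory survives in this setting. Chang, Pearson and Zhang \cite{cpz} proved the Perron--Frobenius and minimax theorems for irreducible nonnegative tensors. Friedland, Gaubert and Han \cite{fgh} treated weakly irreducible tensors, and Yang and Yang \cite{yy} treated general nonnegative ones. In particular, a tensor with nonnegative off-diagonal entries has a real eigenvalue of largest real part, called its \emph{dominant eigenvalue}.

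For matrices, the dominant eigenvalue has two classical convexity properties. Kingman \cite{king} proved that the spectral radius is log convex when the entries are, and Cohen \cite{cohen} proved convexity in the diagonal entries. Further proofs are due to Friedland \cite{fried} and Elsner \cite{elsner}. Nussbaum \cite{nuss} unified the two results and analyzed equality. Zhang, Qi and Luo \cite[Theorem 3.1, Corollary 3.1 and Theorem 4.1]{zql} carried Nussbaum's method over to tensors. Their proof quotes the Perron--Frobenius and minimax theorems, the monotonicity and continuity of the spectral radius, and a strict subinvariance lemma. It then makes one H\"older estimate for convexity and another for log convexity, and reaches negative diagonal entries by a shift. Friedland and Gaubert \cite[Section 4]{fg} extended the log convexity theorem to weakly irreducible and to general nonnegative tensors, again by H\"older's inequality and continuity.

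We prove the results of \cite{zql} just listed without quoting any of this theory. There are three short steps. The largest row sum bounds the real parts of the eigenvalues. A single minimization, with no fixed point theorem, shows that rescaling makes this bound as sharp as we wish. After rescaling, the intermediate tensor lies entrywise below the arithmetic mean of the two end tensors, and it remains to add up each row. The inequalities need no separate argument for negative diagonal entries or for reducible tensors. For irreducible tensors, all three equality statements follow from one observation: an entrywise inequality between tensors with the same row sums is an equality.

Several ingredients are borrowed. Taking the geometric mean of two positive vectors is Nussbaum's device, and Lemma \ref{compare} is a tensor form of his unified result. Rescaling a tensor to constant row sums appears in \cite{yy2}. Lemma \ref{rows} is the argument of Gershgorin and Taussky \cite{taussky}, used for tensors in \cite{qi,yy2}. The minimization is a variant of Wielandt's extremal method \cite{wiel}, and the entrywise comparison of the two means is standard; see, e.g., \cite{pep}. If the minimax formula is granted, the bare inequalities already follow in a few lines from the convex program in \cite[Section 4]{yy2}. What is simplified here is the complete proof, which must also supply that formula and the cases of equality.

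Section 2 contains the first two steps. Section 3 gives the third and deduces convexity. Log convexity is deduced in Section 4, and Section 5 concludes.

\section{Preliminaries and the dominant eigenvalue}

The entries $A_{i\cdots i}$ are called diagonal, and $\cA$ is \emph{essentially nonnegative} if all its other entries are nonnegative. The unit tensor $\cI$ has ones on the diagonal and zeros elsewhere. We call $\cA$ \emph{reducible} if there is a nonempty proper subset $I$ of $\{1,\ldots,n\}$ such that $A_{iJ}=0$ whenever $i\in I$ and no index of $J$ lies in $I$, and \emph{irreducible} otherwise. Only off-diagonal entries enter this definition. The spectral radius $\rho(\cA)$ is the largest modulus of an eigenvalue, and the $i$th \emph{row sum} of $\cA$ is $\sum_JA_{iJ}$.

Let $P$ be the cone of nonnegative vectors in $\mathbb{R}^n$ and $\intP$ the set of positive ones. Inequalities are read entrywise, and so are the vector operations $xy$, $x/y$ and $x^{[t]}=(x_i^t)$. For $x\in\intP$, define the \emph{rescaled tensor} $\cA[x]$ by
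\[
A[x]_{iJ}=A_{iJ}\,\frac{x_J}{x_i^{m-1}}.
\]
Its $i$th row sum is $(\cA x^{m-1})_i/x_i^{m-1}$. It has the same diagonal and the same signs of entries as $\cA$. It also has the same eigenvalues, since $(\mu,z)$ is an eigenpair of $\cA[x]$ exactly when $(\mu,xz)$ is one of $\cA$.

\begin{Lemma}\label{rows}
Let $\cA$ be essentially nonnegative with all row sums at most $\beta$. Then every eigenvalue $\mu$ satisfies $\mathrm{Re}\,\mu\le\beta$, and $|\mu|\le\beta$ if $\cA$ is nonnegative. If $\cA$ is irreducible and $\beta$ is an eigenvalue, then all row sums equal $\beta$.
\end{Lemma}
\begin{proof}
Let $z$ be an eigenvector for $\mu$, and let $I$ be the set of indices at which $|z_i|$ is largest. For $i\in I$,
\[
\mu=\sum_JA_{iJ}\,\frac{z_J}{z_i^{m-1}}.
\]
Each ratio has modulus at most $1$, and the diagonal ratio is $1$. This gives both bounds. If $\mu=\beta$, then the $i$th row sum is $\beta$, and the ratio is $1$ whenever $A_{iJ}\ne0$, which puts all indices of such a $J$ in $I$. Irreducibility then forces $I=\{1,\ldots,n\}$.
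\end{proof}

The next statement is known \cite{cpz,yy,zql}. The proof below handles all essentially nonnegative tensors at once.

\begin{Theorem}\label{exist}
An essentially nonnegative tensor $\cA$ has a real eigenvalue $\lambda(\cA)$, with an eigenvector in $P$, such that:
\begin{itemize}
\item[(a)] for each $\delta>0$, some $\cA[x]$ has all row sums at most $\lambda(\cA)+\delta$;
\item[(b)] if $\cA$ is irreducible, some $\cA[x]$ has all row sums equal to $\lambda(\cA)$;
\item[(c)] $\mathrm{Re}\,\mu\le\lambda(\cA)$ for every eigenvalue $\mu$, and $\lambda(\cA)=\rho(\cA)$ if $\cA$ is nonnegative.
\end{itemize}
\end{Theorem}
\begin{proof}
Let $e=(1,\ldots,1)$ and $\Delta=\{x\in P:\sum_ix_i=1\}$. For $\varepsilon>0$, consider the pairs $(\beta,x)\in\mathbb{R}\times\Delta$ with
\begin{equation}\label{slack}
\beta x^{[m-1]}-\cA x^{m-1}\ge\varepsilon e.
\end{equation}
One such pair is $x=e/n$ with $\beta$ large. Every such pair satisfies $(\beta-A_{i\cdots i})x_i^{m-1}\ge\varepsilon$ for all $i$, so $x\in\intP$ and $\beta>A_{1\cdots1}$. By compactness there is a pair $(\beta_\varepsilon,x_\varepsilon)$ with least $\beta$.

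This pair gives equality in (\ref{slack}). Indeed, if the $i$th inequality is strict, decrease the $i$th coordinate slightly. That inequality survives, and so do the others, which involve this coordinate only through off-diagonal entries. Scaling the vector back into $\Delta$ multiplies the left side of (\ref{slack}) by a factor greater than $1$. All $n$ inequalities are now strict, so $\beta$ can be lowered, a contradiction.

As $\varepsilon\downarrow0$, condition (\ref{slack}) weakens, so $\beta_\varepsilon$ decreases to a finite limit $\lambda(\cA)$. Any limit point $x\in\Delta$ of $x_\varepsilon$ then satisfies $\cA x^{m-1}=\lambda(\cA)x^{[m-1]}$. The row sums of $\cA[x_\varepsilon]$ are below $\beta_\varepsilon$. This proves (a), and (c) follows by Lemma \ref{rows}. Finally, if $x_i=0$, then $\sum_JA_{iJ}x_J=0$ with nonnegative terms, so $A_{iJ}=0$ whenever $x_J>0$. A nonempty set $I=\{i:x_i=0\}$ would therefore make $\cA$ reducible. This proves (b).
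\end{proof}

By (c), $\lambda(\cA)$ is the dominant eigenvalue. Since rescaling preserves eigenvalues,
\begin{equation}\label{inv}
\lambda(\sigma\cA[d]+\gamma\cI)=\sigma\lambda(\cA)+\gamma
\qquad(\sigma>0,\ \gamma\in\mathbb{R},\ d\in\intP).
\end{equation}

\section{Convexity in the diagonal entries}

Recall that $a^{1-t}b^t\le(1-t)a+tb$ for $a,b\ge0$ and $t\in(0,1)$, with equality only when $a=b$. Both main theorems are special cases of the following comparison.

\begin{Lemma}\label{compare}
Let $\cA,\cB,\cM$ be essentially nonnegative and $t\in(0,1)$. Suppose that
\begin{equation}\label{hyp}
M_{iJ}\le
\begin{cases}
(1-t)A_{iJ}+tB_{iJ}&\text{on the diagonal},\\
A_{iJ}^{1-t}B_{iJ}^{t}&\text{off the diagonal}.
\end{cases}
\end{equation}
Then $\lambda(\cM)\le(1-t)\lambda(\cA)+t\lambda(\cB)$. If $\cM$ is irreducible and equality holds, then equality holds throughout (\ref{hyp}), and
\[
\cB=\cA[d]+\bigl(\lambda(\cB)-\lambda(\cA)\bigr)\cI\quad\text{for some }d\in\intP.
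\]
\end{Lemma}
\begin{proof}
For $x,y\in\intP$ and $z=x^{[1-t]}y^{[t]}$ we have
\begin{equation}\label{key}
\cM[z]\le(1-t)\cA[x]+t\cB[y].
\end{equation}
On the diagonal this is (\ref{hyp}). Off the diagonal,
\[
M[z]_{iJ}\le (A[x]_{iJ})^{1-t}(B[y]_{iJ})^{t}\le(1-t)A[x]_{iJ}+tB[y]_{iJ}.
\]
Put $\beta=(1-t)\lambda(\cA)+t\lambda(\cB)$ and choose $x,y$ by Theorem \ref{exist}(a). The row sums in (\ref{key}) are at most $\beta+\delta$, so $\lambda(\cM)\le\beta+\delta$ by Lemma \ref{rows}. As $\delta>0$ is arbitrary, $\lambda(\cM)\le\beta$.

Now let $\cM$ be irreducible with $\lambda(\cM)=\beta$. By (\ref{hyp}), $\cA$ and $\cB$ are irreducible too, so we may choose $x,y$ by Theorem \ref{exist}(b). The right side of (\ref{key}) has all row sums equal to $\beta$, and by Lemma \ref{rows} so has the left side. Hence (\ref{key}) is an equality. Thus equality holds in (\ref{hyp}), and $\cA[x]$ and $\cB[y]$ agree off the diagonal. Comparing their row sums gives $\cB[y]=\cA[x]+(\lambda(\cB)-\lambda(\cA))\cI$. Take $d=x/y$.
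\end{proof}

The next theorem contains Theorem 3.1 and Corollary 3.1 of \cite{zql}.

\begin{Theorem}\label{convex}
Let $\cA$ be essentially nonnegative and let $\cC,\cD$ be real diagonal tensors. Then, for $t\in[0,1]$,
\begin{equation}\label{cvx}
\lambda(\cA+t\cC+(1-t)\cD)\le t\lambda(\cA+\cC)+(1-t)\lambda(\cA+\cD).
\end{equation}
If $\cA$ is irreducible and $t\in(0,1)$, equality holds if and only if $\cD-\cC$ is a scalar multiple of $\cI$. When $\cA,\cC,\cD$ are nonnegative, the same statements hold with $\rho$ in place of $\lambda$.
\end{Theorem}
\begin{proof}
The cases $t=0,1$ are trivial. Otherwise, apply Lemma \ref{compare} to $\cA+\cD$, $\cA+\cC$ and $\cA+t\cC+(1-t)\cD$. This gives (\ref{cvx}). If $\cA$ is irreducible and equality holds, it also gives $\cA+\cC=(\cA+\cD)[d]+\gamma\cI$ for some $\gamma$, and the diagonal of this identity reads $\cC-\cD=\gamma\cI$. The converse follows from (\ref{inv}), and the last assertion from Theorem \ref{exist}(c).
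\end{proof}

The remark in \cite{zql} that these results persist for reducible tensors applies to the inequality only. For $n=2$ and $\cA=0$, the tensors $\cC,\cD$ with diagonals $(1,0)$ and $(2,0)$ give equality in (\ref{cvx}), although $\cD-\cC$ is not a multiple of $\cI$.

\section{Log convexity in all entries}

A positive function is \emph{log convex} if its logarithm is convex. We now deduce Theorem 4.1 of \cite{zql}.

\begin{Theorem}\label{logconvex}
Let $\cF(t)$, $t\in[0,1]$, be irreducible nonnegative tensors, each entry being either identically zero or a positive log convex function of $t$. Put $\cA=\cF(0)$, $\cB=\cF(1)$ and $\cG(t)=(A_{iJ}^{1-t}B_{iJ}^t)$. Then $\rho(\cF(t))=\lambda(\cF(t))$ is log convex on $[0,1]$, and for $t\in(0,1)$,
\begin{equation}\label{log}
\rho(\cF(t))\le\rho(\cG(t))\le\rho(\cA)^{1-t}\rho(\cB)^t.
\end{equation}
The first inequality is an equality if and only if $\cF(t)=\cG(t)$. The second is an equality if and only if $\cB=\sigma\cA[d]$ for some $\sigma>0$ and $d\in\intP$, that is,
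\[
B_{i_1\cdots i_m}=\sigma A_{i_1\cdots i_m}d_{i_1}^{-(m-1)}d_{i_2}\cdots d_{i_m}.
\]
\end{Theorem}
\begin{proof}
All these tensors have the same zero entries, so they are irreducible and, by Theorem \ref{exist}, have $\rho=\lambda>0$. Log convexity of the entries gives $\cF(t)\le\cG(t)$. Lemma \ref{compare}, applied to $\cG(t)$, $\cG(t)$ and $\cF(t)$, yields the first inequality and its case of equality.

Next apply Lemma \ref{compare} to
\[
\frac{\cA}{\rho(\cA)},\qquad\frac{\cB}{\rho(\cB)},\qquad
\cM=\frac{\cG(t)}{\rho(\cA)^{1-t}\rho(\cB)^t}.
\]
Each entry of $\cM$ is the weighted geometric mean of the corresponding entries of the other two, so (\ref{hyp}) holds. We get $\rho(\cM)\le1$, which is the second inequality, and equality forces $\cB/\rho(\cB)=\cA[d]/\rho(\cA)$. Conversely, if $\cB=\sigma\cA[d]$, then $\cG(t)=\sigma^t\cA[d^{[t]}]$, and (\ref{inv}) gives equality. Log convexity follows by applying (\ref{log}) on each subinterval of $[0,1]$.
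\end{proof}

If negative diagonal entries are allowed, log convexity of the dominant eigenvalue can fail. The $2\times2$ matrix with diagonal entries $-1$ and off-diagonal entries $\exp(t+1)$ has $\lambda=\exp(t+1)-1$, which is strictly log concave. Convexity does survive. By Lemma \ref{compare}, $\lambda(\cF(t))$ is convex whenever the diagonal entries are convex and each off-diagonal entry is log convex or identically zero.

\section{Conclusions}

The convexity and log convexity theorems of \cite{zql}, with their cases of equality for irreducible tensors, all come from the row sums of (\ref{key}). The proposition on symmetric tensors and the algorithm in \cite{zql} are separate matters and have not been treated here.

The same proof works when ``irreducible'' is replaced by ``weakly irreducible'', the hypothesis used in \cite{fg}. This means that the digraph with an arc $i\to j$ whenever $j$ occurs in $J$ for some nonzero off-diagonal entry $A_{iJ}$ is strongly connected. The proof of Lemma \ref{rows} already shows that no arc leaves $I$, so only Theorem \ref{exist}(b) needs a change. For $\varepsilon\le1$, scale $x_\varepsilon$ to a vector $u$ with least coordinate $1$. By (\ref{slack}), each arc gives
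\[
A_{iJ}u_j\le A_{iJ}u_J\le(\beta_1-A_{i\cdots i})u_i^{m-1}.
\]
Following paths from a least coordinate bounds $u$ independently of $\varepsilon$, so the limit point $x$ is again positive.

\begin{thebibliography}{99}

\bibitem{cpz} K.~C. Chang, K. Pearson and T. Zhang, \emph{Perron--Frobenius theorem for nonnegative tensors}, Commun. Math. Sci. 6 (2008) 507--520.

\bibitem{cohen} J.~E. Cohen, \emph{Convexity of the dominant eigenvalue of an essentially nonnegative matrix}, Proc. Amer. Math. Soc. 81 (1981) 657--658.

\bibitem{elsner} L. Elsner, \emph{On convexity properties of the spectral radius of nonnegative matrices}, Linear Algebra Appl. 61 (1984) 31--35.

\bibitem{fried} S. Friedland, \emph{Convex spectral functions}, Linear and Multilinear Algebra 9 (1981) 299--316.

\bibitem{fg} S. Friedland and S. Gaubert, \emph{Spectral inequalities for nonnegative tensors and their tropical analogues}, arXiv:1804.00204.

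\bibitem{fgh} S. Friedland, S. Gaubert and L. Han, \emph{Perron--Frobenius theorem for nonnegative multilinear forms and extensions}, Linear Algebra Appl. 438 (2013) 738--749.

\bibitem{king} J.~F.~C. Kingman, \emph{A convexity property of positive matrices}, Quart. J. Math. Oxford Ser. (2) 12 (1961) 283--284.

\bibitem{lim} L.-H. Lim, \emph{Singular values and eigenvalues of tensors: a variational approach}, Proc. IEEE CAMSAP (2005) 129--132.

\bibitem{nuss} R.~D. Nussbaum, \emph{Convexity and log convexity for the spectral radius}, Linear Algebra Appl. 73 (1986) 59--122.

\bibitem{pep} A. Peperko, \emph{Inequalities on the joint and generalized spectral and essential spectral radius of the Hadamard geometric mean of bounded sets of positive kernel operators}, arXiv:1805.09680.

\bibitem{qi} L. Qi, \emph{Eigenvalues of a real supersymmetric tensor}, J. Symbolic Comput. 40 (2005) 1302--1324.

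\bibitem{taussky} O. Taussky, \emph{A recurring theorem on determinants}, Amer. Math. Monthly 56 (1949) 672--676.

\bibitem{wiel} H. Wielandt, \emph{Unzerlegbare, nicht negative Matrizen}, Math. Z. 52 (1950) 642--648.

\bibitem{yy} Y. Yang and Q. Yang, \emph{Further results for Perron--Frobenius theorem for nonnegative tensors}, SIAM J. Matrix Anal. Appl. 31 (2010) 2517--2530.

\bibitem{yy2} Y. Yang and Q. Yang, \emph{Further results for Perron--Frobenius theorem for nonnegative tensors II}, arXiv:1104.0316.

\bibitem{zql} L. Zhang, L. Qi and Z. Luo, \emph{The dominant eigenvalue of an essentially nonnegative tensor}, arXiv:1110.6261. Journal version, with Y. Xu, in Numer. Linear Algebra Appl. (2013). Theorem numbers refer to the arXiv version.

\end{thebibliography}

\end{document}
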